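# A Single Set-Point Change Provides Finite Excitation of Analytic Regressors in Single-Input MRAC with a Nonresonant Reference Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composite adaptive laws replace persistent excitation with finite excitation (FE). However, FE remains a hypothesis on closed-loop signals, which depend on the unknown parameters. This paper derives it from the design data. We consider single-input plants with matched uncertainty and the conventional Lyapunov-based adaptive law, under a generic observability condition. A step from rest makes every analytic regressor with linearly independent components FE, for every adaptive gain and parameter error, if and only if the reference model is nonresonant. This means that its distinct poles are rationally independent and all simple, except possibly one double pole. No probing signal is used. For steps bounded away from zero, the excitation level is uniform over bounded data. In the disturbance-free case, a law with periodic resetting then recovers exponentially from parameter jumps without an FE assumption, unless the regressor is identically zero. The excitation is weak: for the $p$ monomials of degree at most $d$ in $n\ge2$ states, $k\le cd^{n-1}$ bounded set-point changes guarantee a level of at most $e^{-cp/k}$. The order $p/k$ is sharp for real, badly approximable poles. With several inputs, FE holds for almost every initial condition but can fail for some.

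## I. Introduction

In model reference adaptive control (MRAC), exponential parameter convergence classically requires *persistent excitation* (PE) of the regressor [1]. The regressor is a closed-loop signal, so this requirement cannot be checked directly at the design stage. For linear plants, Boyd and Sastry [2] translated it into a count of spectral lines in the reference. Their result also shows that a constant set-point is usually insufficient.

Concurrent learning [3] and composite laws with memory [4] need only *finite excitation* (FE), that is, a nonsingular Gram matrix over one interval. Glushchenko, Petrov and Lastochkin [6] extended this approach to parameters with jumps. They combine dynamic regressor extension and mixing (DREM) [5] with filters that are reset at each set-point change. Their analysis rests on Assumption 3 of [6]: every such change makes the closed-loop regressor FE. Later schemes detect the jumps [7], [8] or estimate in finite time [9], and they also assume FE.

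Whether an ordinary set-point change supplies FE for a nonlinear regressor is therefore a basic question for these methods. Existing guarantees take other routes. Probing signals can be injected and gradually withdrawn [10], [11]. Random inputs and noise excite analytic regressors [12]. For a controller with piecewise-constant estimates, Karafyllis and Krstic [13] use a parameter-observability condition, which has to be verified for the particular nonlinearity.

The argument of [2] does not carry over. It transfers excitation from the reference model to the plant once the tracking error is small, and the time this takes depends on the initial condition [14]. A step response is informative during the transient, when the tracking error may be large. One must exclude the possibility that adaptation keeps the state on a hypersurface $v^{\rm T}\Phi(x)=0$.

The contributions are as follows. Items 1, 2 and 4 concern single-input plants and use the observability condition of Section III.

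1. Nonresonance of the reference model is necessary and sufficient for a step from rest to excite all analytic regressors with independent components. The result holds for every gain and parameter error. It proves Assumption 3 of [6] under explicit conditions (Theorem 1, Corollary 1).
2. The level is uniform on compact sets of nondegenerate data. For analytic regressors and steps from rest, it is at least a power of the step size (Theorem 2).
3. For single-input plants with monomial regressors, the level that $k\le cd^{n-1}$ changes can guarantee is exponentially small in $p/k$. A matching lower bound holds for real, badly approximable poles (Theorem 3).
4. Without disturbances, exponential recovery from jumps at arbitrary instants follows without assuming FE (Theorem 4).

Section II gives the notation and Section III states the problem. Section IV contains the excitation results, and Section V the stability analysis. Section VI compares them with known results, and Section VII treats the wing-rock example. Proofs are collected in the Appendix.

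## II. Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm, $(\cdot)^\dagger$ is the pseudo-inverse, and ${\rm i}^2=-1$. "Analytic" means real-analytic, and $f\sim g$ means $f(t)/g(t)\to1$ as $t\to\infty$. All intervals have positive length. A curve $x(t)$ *lies in a hypersurface* if $g(x(t))\equiv0$ for some nonzero analytic $g:\mathbb R^n\to\mathbb R$.

**Definition 1.** A continuous regressor $\varphi$ is FE over $[t_s;t_s+T]$ if its excitation level
$$\alpha=\lambda_{\min}\Big(\int_{t_s}^{t_s+T}\varphi\varphi^{\rm T}d\tau\Big)$$
is positive. Equivalently, no $v^{\rm T}\varphi$ with $v\ne0$ vanishes identically there.

**Definition 2.** Let $W\subset\mathbb R$ be finite, and let $\lambda_1,\dots,\lambda_\nu$ be the distinct eigenvalues of an $n\times n$ matrix. The matrix is *$W$-nonresonant* if:

- $\nu\ge n-1$;
- no nontrivial integer combination of the $\lambda_l$ equals an integer combination of the numbers ${\rm i}\omega$, $\omega\in W$.

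For $W=\{0\}$ it is called *nonresonant*. If $\nu=n-1$, then $\lambda_1$ denotes the double eigenvalue.

Almost every Hurwitz matrix is nonresonant. For $n=2$, the only resonant Hurwitz matrices are those with distinct real poles in rational ratio.

Three classical results are used.

**Fact 1** (Abhyankar [15, Theorem 1]). Let $R$ be a Noetherian local domain. Let a valuation of its fraction field be nonnegative on $R$ and positive on its maximal ideal. Then the value group contains at most $\dim R$ elements that are linearly independent over $\mathbb Z$.

**Fact 2** (Łojasiewicz; see [16, Theorem 6.4]). Let $f,g$ be analytic on a Euclidean space, and let $f=0$ imply $g=0$. On each closed ball, $|f|\ge c|g|^N$ for some $c,N>0$.

**Fact 3** (Kronecker). If the real numbers $\beta_l$ are rationally independent, the curve $(e^{{\rm i}\beta_lt})_l$, $t\ge t_0$, is dense in the torus for every $t_0$.

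## III. Problem Statement

### A. System Dynamics

The plant is
$$\dot x=Ax+B\big(u+\Theta^{\rm T}(t)\Phi(x)\big),\tag{1}$$
where $x\in\mathbb R^n$ is measured, $(A,B)$ is known and controllable, and $\Phi(x)\in\mathbb R^p$ is known. The input $u$ is scalar, except in Section IV-D.

**Assumption 1.** The unknown $\Theta(t)$ is piecewise constant and right-continuous, with finitely many jump instants $t_j$ in each bounded interval.

**Assumption 2.** $\Phi$ is locally Lipschitz. At each point it equals one of finitely many analytic maps $\Phi^1,\dots,\Phi^J:\mathbb R^n\to\mathbb R^p$, each of which has linearly independent components.

The case $J=1$ is that of an analytic regressor. Boundedness of $\Phi$ is not required.

### B. Reference Model Dynamics

Let $A_{ref}=A+BK_x$ be Hurwitz. With the feedforward gain absorbed into $r$, the reference model is
$$\dot x_{ref}=A_{ref}x_{ref}+Br.\tag{2}$$
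The main case is a piecewise-constant $r$ with isolated change instants $t_k$. In Proposition 1 and Theorem 1 we also allow real signals
$$r(t)=\sum_{\omega\in W}r_\omega e^{{\rm i}\omega t},\qquad 0\in W,\tag{3}$$
with $W$ finite. Then
$$x_{ref}(t)=x_s(t)+e^{A_{ref}t}z,\qquad z=x_{ref}(0)-x_s(0),\tag{4}$$
where $x_s$ is the steady-state response. For constant $r$, $W=\{0\}$ and $x_s=-A_{ref}^{-1}Br$.

A vector $z$ is *cyclic* if
$$D(z)=\det[z,A_{ref}z,\dots,A_{ref}^{n-1}z]\ne0.$$
The flow $e^{A_{ref}t}$ preserves this property.

In a *step from rest*, $x(0)=x_{ref}(0)$ is the equilibrium of the previous set-point. A step $\Delta r\ne0$ gives $z=A_{ref}^{-1}B\Delta r$, which is cyclic by controllability. From any other $x_{ref}(0)$, $D(z)$ is a polynomial of degree $n$ in the new set-point, so at most $n$ computable values fail.

### C. Control Law and Tracking Error Dynamics

Let $A_{ref}^{\rm T}P+PA_{ref}=-Q$ with $Q=Q^{\rm T}>0$. Put $e_{ref}=x-x_{ref}$ and $\tilde\Theta=\Theta-\hat\Theta$. The conventional law is
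$$u=K_xx+r-\hat\Theta^{\rm T}\Phi(x),\qquad \dot{\hat\Theta}=\Gamma\Phi(x)e_{ref}^{\rm T}PB,\qquad\Gamma=\Gamma^{\rm T}>0.\tag{5}$$
Between parameter jumps,
$$\dot e_{ref}=A_{ref}e_{ref}+B\tilde\Theta^{\rm T}\Phi(x),\qquad\dot{\tilde\Theta}=-\Gamma\Phi(x)e_{ref}^{\rm T}PB,\tag{6}$$
$$V=e_{ref}^{\rm T}Pe_{ref}+{\rm tr}(\tilde\Theta^{\rm T}\Gamma^{-1}\tilde\Theta),\qquad\dot V=-e_{ref}^{\rm T}Qe_{ref}.\tag{7}$$
Hence solutions of (6) exist and are bounded on $[0;\infty)$. The augmented error is $\xi=[e_{ref}^{\rm T}\ \ \tilde\Theta^{\rm T}]^{\rm T}$.

**Assumption 3.** The pair $(A_{ref},B^{\rm T}P)$ is observable.

**Goal.** Determine from the reference model and the reference alone when $\Phi(x)$ is FE for every gain and parameter error, and estimate the level.

**Remark 1.** Assumption 3 says that $B^{\rm T}Pv\ne0$ for each of the finitely many eigendirections $v$ of $A_{ref}$. It holds for all $Q$ outside finitely many proper subspaces. It is automatic when $n=2$ and the poles are non-real.

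## IV. Main Result

Subsection A shows that the closed-loop trajectory lies in no hypersurface. Subsection B turns this into an FE criterion, subsection C estimates the level, and subsection D considers several inputs.

### A. The Closed-Loop Trajectory

For an analytic curve $x:(0;\infty)\to\mathbb R^n$, let $\mathcal K$ be the field of all signals
$$\frac{f(x(t))}{g(x(t))},\qquad f,g:\mathbb R^n\to\mathbb C\ \text{analytic},\quad g(x(t))\not\equiv0.$$
We say that $\mathcal K$ *contains a full set of modes* if, for some $\nu\in\{n-1,n\}$, there are rationally independent $\mu_1,\dots,\mu_\nu\in\mathbb C$ and elements $f_1,\dots,f_n\in\mathcal K$ with
$$f_l\sim e^{\mu_lt}\quad(l\le\nu),\qquad f_n\sim t\quad\text{if }\nu=n-1.\tag{8}$$

**Lemma 1.** Let $\dot x_l=x_{l+1}$ for $l<n$. If $x$ lies in a hypersurface, then $\mathcal K$ is closed under differentiation.

**Lemma 2.** Consider (6) with analytic $\Phi$, constant $\Theta$ and reference (3). Let Assumption 3 hold, $A_{ref}$ be $W$-nonresonant, $z$ be cyclic, and $\Phi(x(t))\not\equiv0$. If $\mathcal K$ is closed under differentiation, then it contains a full set of modes.

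**Lemma 3.** If $x$ is bounded and $\mathcal K$ contains a full set of modes, then $x$ lies in no hypersurface.

Proofs are given in Appendices A–C. Lemma 2 is the step that uses the adaptive law. The map from $-B^{\rm T}Pe_{ref}$ to $\tilde\Theta^{\rm T}\Phi$ is lossless, so its zero dynamics preserve the norm of the parameter error. This forces every decaying mode of the reference model to leave a trace in $\mathcal K$.

A linear change of coordinates puts $(A_{ref},B)$ in companion form without changing $\mathcal K$. The three lemmas then give the following, by contradiction.

**Proposition 1.** Consider (6) with analytic $\Phi$, constant $\Theta$ and reference (3). Let Assumption 3 hold, $A_{ref}$ be $W$-nonresonant and $z$ be cyclic. Then either $\Phi(x(t))\equiv0$ or $x$ lies in no hypersurface.

### B. Finite Excitation Criterion

**Theorem 1.** Let Assumptions 2 and 3 hold, $\Theta$ be constant, and $r$ have the form (3).

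1) Suppose that $A_{ref}$ is $W$-nonresonant and $z$ is cyclic. For every $\Gamma>0$, $\Theta$, $\hat\Theta(0)$ and $x(0)$, and on every interval $[t_s;t_s+T]$, the regressor $\Phi(x(t))$ is either FE or identically zero.

2) In part 1, the second alternative requires both that $\Phi(x(t_s))=0$ and that $x(t_s)-x_s(t_s)$ is not cyclic. In particular, after a step from rest, $\Phi(x(t))$ is FE over $[0;T]$ for every $T>0$.

3) Conversely, let $r$ be constant, and let $A_{ref}$ be resonant or $z$ be noncyclic. Then some polynomial regressor without zeros satisfies Assumption 2 and is FE over no interval for the solution with $\xi(0)=0$.

The proof is given in Appendix D. The theorem applies on any interval where $r$ and $\Theta$ are constant and (5) acts, because the solution can be continued from there with the same data.

For constant $r$, define
$$\eta(t)=D^2(x_{ref}-x_s)\big(\|\Phi(x)\|^2+D^2(x-x_s)\big).\tag{9}$$
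This quantity is computed from measured signals. It is positive at every step from rest.

**Corollary 1.** Let Assumptions 1–3 hold and $A_{ref}$ be nonresonant. Let the set-point change at $t_k$, with $\eta(t_k)>0$ for the new value. Suppose the adaptive law is (5) plus a term that is zero as long as $\int_{t_k}^t\Phi\Phi^{\rm T}d\tau$ is singular. Then $\Phi(x(t))$ is FE over $[t_k;t_k+T]$ for every $T>0$.

Indeed, otherwise the additional term is zero throughout this interval. Theorem 1, applied on a short initial subinterval, then gives a contradiction.

The law (18) of [6] has the required form. If $v^{\rm T}\Phi$ has vanished since the last reset, its filtered version has vanished too. The extended regressor is then singular, and the DREM term is zero.

**Remark 2.** Assumption 3 cannot be omitted from part 1. Suppose that $r$ is constant, the poles are simple and some modes are unobservable. Take $\tilde\Theta(0)=0$, and choose $e_{ref}(0)$ to cancel those modes of $z$. Then $B^{\rm T}Pe_{ref}\equiv0$, and $x$ stays in a proper affine subspace.

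### C. Excitation Level

Theorem 1 has no exceptional parameter values, so it yields uniform bounds.

**Theorem 2.** Let Assumptions 2 and 3 hold, $A_{ref}$ be nonresonant, and $r,\Theta$ be constant. Fix $\Gamma,T,R>0$. Let $\alpha$ be the level of $\Phi(x(t))$ over $[0;T]$ under (5), for data $(x(0),x_{ref}(0),\tilde\Theta(0),r)$ of norm at most $R$.

1) For each $\eta_0>0$ there is $\alpha_0>0$ such that $\eta(0)\ge\eta_0$ implies $\alpha\ge\alpha_0$.

2) If $\Phi$ is analytic, there are $c,N>0$ such that $\alpha\ge c\,\eta(0)^N$ for all such data. For steps from rest, $\alpha\ge c'|\Delta r|^{4nN}$ with $c'>0$.

The proof is given in Appendix E. It does not provide explicit constants.

We now consider the dependence on the number of parameters. Let $\Phi_d$ consist of all $p=\binom{n+d}{n}$ monomials of degree at most $d$. Define
$$\alpha(k,d)=\sup_r\ \inf_{\|v\|=1}\int_0^\infty\big(v^{\rm T}\Phi_d(x_{ref}(t))\big)^2dt.\tag{10}$$
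The supremum is over piecewise-constant references with $|r|\le1$ and at most $k$ changes, with the model at rest before the first change. Since $\xi(0)=0$ gives $x=x_{ref}$, no level guaranteed for all parameter errors can exceed (10).

**Theorem 3.** Let $n\ge2$. The constants $c,C>0$ below depend only on $(A_{ref},B)$.

1) If $1\le k\le cd^{n-1}$, then $\alpha(k,d)\le e^{-cp/k}$. Moreover, each reference in (10) admits a unit vector $v$ with
$$\sup_{t\ge0}|v^{\rm T}\Phi_d(x_{ref}(t))|\le e^{-cp/k}.\tag{11}$$

2) Suppose the poles $\lambda=(\lambda_1,\dots,\lambda_n)$ are real and badly approximable:
$$\inf_{0\ne\ell\in\mathbb Z^n}\|\ell\|^{n-1}|\ell^{\rm T}\lambda|>0.\tag{12}$$
Then $\alpha(k,d)\ge e^{-Cp/k}$ for $1\le k\le d^{n-1}$.

The proof is given in Appendix F. Condition (12) holds for $\lambda_l=-2^{(l-1)/n}$, because a nonzero algebraic integer has norm at least one in absolute value.

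The lower bound is attained on a finite horizon. By (7), it therefore holds in closed loop, up to a factor of two, if $e_{ref}(0)=0$, $\tilde\Theta(0)$ is bounded and $\Gamma$ is sufficiently large.

**Remark 3.** Bound (11) limits every causal controller that gives $x=x_{ref}$ for some nominal parameter $\Theta_0$. The plant with parameter $\Theta_0+v$ and matched disturbance $-v^{\rm T}\Phi_d(x_{ref}(t))$ produces the same measurements. At every instant, the parameter error is thus at least $1/2$ for one of the two plants, although the disturbance is at most $e^{-cp/k}$.

### D. Plants with Several Inputs

Let now $u\in\mathbb R^m$ and $\Theta\in\mathbb R^{p\times m}$. Equations (5)–(7) are unchanged.

**Proposition 2.** Let $r$ and $\Theta$ be constant, $\Phi$ be analytic with independent components, $A_{ref}$ be nonresonant, and $z$ be cyclic. For almost every $(x(0),\tilde\Theta(0))$, the regressor is FE over every interval. For $n=m=2$, FE can fail even if Assumption 3 holds and $\Phi$ has no zeros.

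The proof is given in Appendix G.

## V. Stability Analysis

In [6], exponential convergence is obtained when a jump precedes the set-point change. If the jump occurs during or after the excitation interval, only ultimate boundedness is obtained. Theorem 1 provides FE on later intervals as well, so the three cases can be treated together.

Fix $T>0$. On each window $[lT;(l+1)T]$, use the reset filters
$$\Phi_f(t)=\int_{lT}^t\Phi(x)\,d\tau,\qquad \Delta_f(t)=B^\dagger\Big(x(t)-x(lT)-\int_{lT}^t(Ax+Bu)\,d\tau\Big).$$
Apply (5) inside the window. At its end, set
$$\hat\Theta:=\Big(\int_{lT}^{(l+1)T}\Phi_f\Phi_f^{\rm T}d\tau\Big)^{-1}\int_{lT}^{(l+1)T}\Phi_f\Delta_f\,d\tau\tag{13}$$
if the inverse exists, and leave $\hat\Theta$ unchanged otherwise. Estimates of this type are standard [13], [18]. What Theorem 1 adds is the existence of the inverse.

**Theorem 4.** Let Assumptions 1–3 hold and $A_{ref}$ be nonresonant. Let $r$ be bounded and piecewise constant, with $x_{ref}-x_s$ cyclic at $t=0$ and after each change. Let $\Theta$ be constant on $[t_j;t_{j+1})$, where $t_{j+1}\le\infty$. Suppose $[t_e-T;t_e]$ is the first window in this interval on which $\Phi(x(t))\not\equiv0$. Then (5), (13) give
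$$\|\xi(t)\|\le\rho\,\|\xi(t_e)\|\,e^{-\kappa(t-t_e)},\qquad t_e\le t<t_{j+1}.\tag{14}$$
The constants $\rho,\kappa>0$ depend only on $A_{ref},B,Q,\Gamma,T$ and the finite supremum of $\|\Phi(x(t))\|$ over $[t_e;t_{j+1})$.

The proof is given in Appendix H. If $\Phi$ is bounded, as in [6], the constants are global. If $\Phi$ has no zeros, then $t_e\le t_j+2T$. On a window where $\Phi(x(t))\equiv0$, the parameters do not affect the plant.

**Remark 4.** Theorem 4 concerns the disturbance-free model. Long after a set-point change, the level can be arbitrarily small and (13) becomes ill-conditioned. The windows that begin with $\eta\ge\eta_0$ are those for which Theorem 2 gives a uniform level.

## VI. Comparison with Known Results

### A. Comparison with Conditions for Persistent Excitation

The criterion of [2] is asymptotic, and the required number of spectral lines grows with $p$. Asymptotic convergence for nonlinear regressors is studied in [19], and PE of solutions of autonomous systems in [20]. The condition of Theorem 1 depends on neither $p$ nor $\Phi$, and it applies during the transient.

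It is classical that the algebraic relations along a linear flow are determined by the resonances and Jordan blocks of its matrix. This gives part 3 of Theorem 1. The new assertion is that the nonlinear adaptive loop cannot create a relation when the reference model has none.

### B. Comparison with Laws That Assume or Enforce FE

The results of [3], [4], [6]–[9] are conditional on closed-loop excitation. Corollary 1 proves this condition for the law of [6], and for other composite laws if their memory term is withheld until the Gram matrix is nonsingular. It does not cover terms that act on rank-deficient data.

Unlike [10]–[12], no probing or randomness is used. Unlike [13], the estimate evolves continuously, and no observability test involving $\Phi$ is needed. The plant class in [13] is, however, wider than (1).

### C. Comparison with Conditioning Bounds

Exponential difficulty of identification in the state dimension is known for linear systems [21]. In Theorem 3 the dimension is fixed, and the trade-off is between the numbers of parameters and set-point changes. Polynomial inequalities on a single exponential curve are studied in [22]. Our upper bound uses the auxiliary-function method of transcendence theory. Our lower bound uses a kernel argument in the spirit of Ingham [23].

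## VII. Wing-Rock Example

The example in [6] is a double integrator with
$$\Phi(x)=[x_1\ \ x_2\ \ |x_1|x_2\ \ |x_2|x_2\ \ x_1^3]^{\rm T}.$$
Assumption 2 holds with the four maps $[x_1\ \ x_2\ \ \pm x_1x_2\ \ \pm x_2^2\ \ x_1^3]^{\rm T}$.

The LQ design of [6] gives the characteristic polynomial $s^2+k_2s+k_1$, where $k_1=\sqrt{28}$ and $k_2^2=2k_1+0.01$. Its discriminant is $0.01-2\sqrt{28}<0$. Hence the model is nonresonant, Assumption 3 holds, and every nonzero vector is cyclic.

The regressor vanishes only at the origin. Thus $\eta(t_k)>0$ unless $x_{ref}(t_k)=x_s$ or $x(t_k)=x_s=0$. Outside these two cases, Corollary 1 proves the excitation assumption of [6] for this example, for all gains and all aerodynamic coefficients.

## VIII. Conclusion and Future Work

For single-input MRAC under Assumptions 2 and 3, FE after a step from rest follows from nonresonance of the reference model. No weaker condition on the poles works for all analytic regressors. The level is uniform on compact sets of nondegenerate data. For monomial regressors and $k\le cd^{n-1}$ changes, it is exponentially small in the number of parameters per change.

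Three questions remain open: explicit constants in Theorem 2, conditions that remove the exceptional set for several inputs, and laws whose memory term acts before full rank is reached.

## Appendix

### A. Proof of Lemma 1

Let $j$ be the least index for which a nonzero analytic function $g(x_1,\dots,x_j)$ vanishes along $x(t)$.

Suppose all derivatives $\partial_j^lg$ vanish along $x(t)$. Then $g(x_1(t),\dots,x_{j-1}(t),y)=0$ for all $t$ and $y$. Fixing $y$ with $g(\cdot,y)\not\equiv0$ contradicts the minimality of $j$, or $g\ne0$ if $j=1$.

After replacing $g$ by one of these derivatives, we may therefore assume that $g(x(t))\equiv0$ and $\partial_jg(x(t))\not\equiv0$. Differentiation gives
$$\dot x_j=-\sum_{l<j}x_{l+1}\,\partial_lg/\partial_jg .$$
So the subfield of $\mathcal K$ formed from analytic functions of $x_1,\dots,x_j$ is closed under differentiation. It contains $x_1$, and hence all derivatives of $x_1$. Thus $\dot x_1,\dots,\dot x_n\in\mathcal K$, and the chain rule completes the proof. ∎

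### B. Proof of Lemma 2

All computations take place in the field of quotients of complex-valued analytic functions on $(0;\infty)$.

*Step 1: reduction.* Let the columns of $U$ be an orthonormal basis of the span of the vectors $\Gamma^{1/2}\Phi(x(t))$, $t>0$. Its dimension $q$ is at least one. Put
$$\varphi=U^{\rm T}\Gamma^{1/2}\Phi(x),\qquad\theta=U^{\rm T}\Gamma^{-1/2}\tilde\Theta .$$
The components of $\varphi$ are real, bounded, linearly independent elements of $\mathcal K$. By (2) and (6),
$$\dot\theta=\varphi s,\qquad\varphi^{\rm T}\theta=w,\tag{15}$$
where $w=B^\dagger(\dot x-A_{ref}x)-r$ and
$$s=-B^{\rm T}Px+B^{\rm T}Px_s+\sum_{l=1}^\nu c_l(t)e^{\lambda_lt}.\tag{16}$$
The signals $B^\dagger(\dot x-A_{ref}x)$ and $B^{\rm T}Px$ are bounded and belong to $\mathcal K$.

The sum in (16) is $B^{\rm T}Pe^{A_{ref}t}z$. If a nonzero polynomial $\chi(d/dt)$ annihilates it, observability gives $\chi(A_{ref})z=0$, and cyclicity gives $\deg\chi\ge n$. Hence every $c_l$ is a nonzero constant, except that $c_1$ has degree exactly one when $\nu=n-1$.

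*Step 2: separation of modes.* Among the exponents $\lambda_l$ and ${\rm i}\omega$, $\omega\in W$, call $\mu$ and $\mu'$ equivalent if $e^{(\mu-\mu')t}\in\mathcal K$. For a class $a$, put $E_a=e^{\mu t}\mathcal K$ with any $\mu\in a$.

Call the case $\nu=n-1$, $t\notin\mathcal K$ *special*. Put $\mathcal V_a=E_a\oplus tE_a$ in the special case, and $\mathcal V_a=E_a$ otherwise. These are modules over the ring of differential operators with coefficients in $\mathcal K$.

The sum $\mathcal V=\sum_a\mathcal V_a$ is direct, by the following standard argument from differential algebra (cf. [17]). Each $E_a$ is simple, and all composition factors of $\mathcal V_a$ are isomorphic to $E_a$. An isomorphism $E_a\to E_b$ sends $e^{\mu t}$ to a nonzero solution of $\dot y=\mu y$, so $e^{\mu t}\in E_b$ and $a=b$. By the Jordan–Hölder theorem, $\mathcal V_a$ meets the sum of the other modules only in zero.

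Both $s$ and $w$ belong to $\mathcal V$. The identity
$$(\varphi^{(l+1)})^{\rm T}\theta=\frac d{dt}\big[(\varphi^{(l)})^{\rm T}\theta\big]-(\varphi^{(l)})^{\rm T}\varphi\,s$$
shows by induction that $(\varphi^{(l)})^{\rm T}\theta\in\mathcal V$ for all $l$. The Wronskian of $\varphi$ is a nonzero element of $\mathcal K$, since the components are analytic and independent. Therefore $\theta\in\mathcal V^q$.

The projections onto $\mathcal V_a$ are $\mathcal K$-linear and commute with differentiation. Applying them to (15) gives
$$\dot\theta_a=\varphi s_a,\qquad\varphi^{\rm T}\theta_a=w_a.\tag{17}$$
Here $s_a$ and $w_a$ collect the terms of $s$ and $w$ with exponents in $a$. The two signals from $\mathcal K$ named in Step 1 are assigned the exponent zero. Thus $s_a$ and $w_a$ are analytic and bounded. The function $\theta_a$ has no poles, because its derivative has none.

*Step 3: losslessness.* Since $\varphi$ is real, (17) implies
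$$\frac d{dt}\|\theta_a\|^2=2\,{\rm Re}(\bar w_as_a),\qquad\text{so}\qquad\theta_a=O(\sqrt t).\tag{18}$$
The same identity gives the following property.

(L) If $\dot\psi=\varphi\sigma$ and $\varphi^{\rm T}\psi=0$, where $\sigma\not\equiv0$ is analytic and decays exponentially, then $\psi$ has a nonzero limit.

Indeed, $\dot\psi$ is integrable and $\|\psi\|$ is constant. This constant is nonzero because $\dot\psi\not\equiv0$.

*Step 4: the nonspecial case.* Fix $l$ and let $a$ be the class of $\lambda_l$.

If $a$ contains some ${\rm i}\omega$, take $\mu_l=\lambda_l-{\rm i}\omega$ and $f_l=e^{\mu_lt}\in\mathcal K$.

Otherwise $w_a=0$, while $s_a$ is nonzero and decays exponentially. By (L), some component of $\theta_a\in E_a^q$ tends to a limit $c\ne0$. Write this component as $e^{\lambda_lt}f$ with $f\in\mathcal K$. Take $\mu_l=\lambda_l$ and $f_l=c/f$.

The $\mu_l$ are rationally independent by $W$-nonresonance. If $\nu=n-1$, then $t\in\mathcal K$, and we take $f_n=t$.

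*Step 5: the special case.* Define $\pi(y_0+ty_1)=y_1$ for $y_0,y_1\in E_a$. This map is $\mathcal K$-linear and commutes with differentiation. By (17), $\psi_a=\pi\theta_a\in E_a^q$ satisfies
$$\dot\psi_a=\varphi\,\pi s_a,\qquad\varphi^{\rm T}\psi_a=0 .$$

If $\lambda_1\notin a$, then $\pi s_a=0$. So $\psi_a$ is constant, and it is zero because the components of $\varphi$ are independent. Hence $\theta_a\in E_a^q$, and Step 4 applies to this class.

If $\lambda_1\in a$, then $\pi s_a=\dot c_1e^{\lambda_1t}\ne0$. By (L), some component $\psi_{a,j}$ has a nonzero limit. Using it in Step 4 gives $f_l\sim e^{\lambda_lt}$ for every $\lambda_l\in a$. Finally, $\theta_{a,j}-t\psi_{a,j}$ and $\psi_{a,j}$ both lie in $E_a$, so
$$f_n=t-\theta_{a,j}/\psi_{a,j}\in\mathcal K .$$
By (18), $f_n\sim t$. ∎

### C. Proof of Lemma 3

Suppose that $g(x(t))\equiv0$ with $g\ne0$ analytic.

Take a basis of the lattice $\{\ell\in\mathbb Z^\nu:{\rm Re}\,\ell^{\rm T}\mu=0\}$ and complete it to $\nu$ independent integer vectors. Replace $f_1,\dots,f_\nu$ by the corresponding products of integer powers. We may then assume, for some $\nu_0\le\nu$, that:

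- the numbers ${\rm Re}\,\mu_l$, $l\le\nu_0$, are rationally independent;
- $\mu_l={\rm i}\beta_l$ for $\nu_0<l\le\nu$, with rationally independent real $\beta_l$.

Choose rationally independent $\gamma_l>0$ for $\nu_0<l\le\nu$. By Fact 3 and (8), there are times $\tau_j\ge e^j$ such that
$$|f_l(\tau_j)-\exp({\rm i}j^{-\gamma_l})|<j^{-\gamma_l-1},\qquad\nu_0<l\le\nu .$$
These conditions are open, so the $\tau_j$ can avoid the isolated zeros of the denominators of all $f_l$.

Put $F_l=f_l-1$ for $\nu_0<l\le\nu$, and $F_l=f_l$ otherwise. For $0\ne\ell\in\mathbb Z^n$,
$$\log\Big|\prod_{l=1}^nF_l(\tau_j)^{\ell_l}\Big|=\tau_j\sum_{l\le\nu_0}\ell_l{\rm Re}\,\mu_l+(n-\nu)\ell_n\log\tau_j-\log j\sum_{\nu_0<l\le\nu}\ell_l\gamma_l+o(1).\tag{19}$$
At least one of the three coefficients is nonzero, and $\tau_j\gg\log\tau_j\gg\log j$. Hence (19) tends to $+\infty$ or $-\infty$.

Pass to a subsequence with $x(\tau_j)\to x_\infty$. Let $\mathbb C^*$ be the field of complex sequences modulo a free ultrafilter. The classes of bounded sequences form a valuation ring of $\mathbb C^*$.

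Let $\mathcal O$ be the ring of convergent complex power series at $x_\infty$. It is a Noetherian local domain of dimension $n$. Evaluation at $x(\tau_j)$, defined for large $j$, is a homomorphism $\mathcal O\to\mathbb C^*$. Its kernel is prime and contains the nonzero germ of $g$. Its image $R$ is therefore a Noetherian local domain with $\dim R\le n-1$.

Elements of $R$ are bounded, and elements of its maximal ideal tend to zero. So the valuation satisfies the hypothesis of Fact 1. The $n$ sequences $F_l(\tau_j)$ lie in the fraction field of $R$. By (19), their values are independent over $\mathbb Z$. This contradicts Fact 1. ∎

### D. Proof of Theorem 1

1) Suppose $\Phi(x(t))$ is not identically zero on the interval. Choose a closed subinterval on which it has no zeros. This subinterval is covered by the finitely many closed sets $\{t:\Phi(x(t))=\Phi^j(x(t))\}$, so one of them contains a smaller interval $I$.

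On $I$, the solution coincides with a solution of (6) for the analytic regressor $\Phi^j$. The latter extends to infinite time by (7). A shift of the time origin preserves the form (3) and the cyclicity of $z$. By Proposition 1 and analyticity in $t$, no $v^{\rm T}\Phi^j(x(t))$ with $v\ne0$ vanishes identically on $I$. This proves FE.

2) If $\Phi(x(t))\equiv0$ on the interval, then $x$ coincides there with a solution $\bar x$ of (2). Suppose $x(t_s)-x_s(t_s)$ is cyclic. Apply Proposition 1 with reference trajectory $\bar x$, regressor $1$ and $\xi=0$. It shows that $\bar x$ lies in no hypersurface. But some $\Phi^j(\bar x(t))$ vanishes on a subinterval, and hence for all $t$. This is a contradiction.

3) If $z$ is not cyclic, $x_{ref}$ stays in an affine hyperplane. Suppose instead that $A_{ref}$ is resonant. The components of $x_{ref}$ are polynomials in $e^{\lambda_1t},\dots,e^{\lambda_\nu t}$ and, if $\nu<n$, in $t$. The transcendence degree of these functions is at most the rational rank of the $\lambda_l$, plus one if $\nu<n$. By resonance it is less than $n$, so the components of $x_{ref}$ are algebraically dependent.

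In both cases a nonconstant real polynomial $g$ vanishes along $x_{ref}$. Take $\Phi=[1\ \ g]^{\rm T}$. The solution with $\xi(0)=0$ has $x=x_{ref}$, so FE fails. ∎

### E. Proof of Theorem 2

The Gram matrix $G$ over $[0;T]$ depends continuously on the data. By Theorem 1, it is positive definite whenever $\eta(0)>0$. Compactness proves part 1.

If $\Phi$ is analytic, then $\det G$ and $\eta(0)$ are analytic functions of the data, and $\det G=0$ implies $\eta(0)=0$. Fact 2 gives $\det G\ge c\,\eta(0)^N$ on the ball. Also $\alpha\ge\det G/\|G\|^{p-1}$ when $G\ne0$, and $\|G\|$ is bounded on the ball. Finally, for a step from rest,
$$\eta(0)\ge D^4(z)=D^4(A_{ref}^{-1}B)\,|\Delta r|^{4n}.\qquad∎$$

### F. Proof of Theorem 3

Constants depend only on $(A_{ref},B)$ and may change from line to line. A fixed linear change of coordinates alters the coefficient norm of a polynomial of degree at most $d$ by a factor between $C^{-d}$ and $C^d$. Also $p\le C^d$.

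*Part 1.* The equilibria of (2) form a line through the origin. Since $n\ge2$, we can choose coordinates in which $x_1=0$ on this line. Let $\mathcal P$ be the space of polynomials of degree at most $d$ that are divisible by $x_1^{\lceil d/2\rceil}$. Then
$$\dim\mathcal P=\binom{n+\lfloor d/2\rfloor}{n}\ge2^{-n}p .$$
Put $N=\lfloor(\dim\mathcal P-1)/k\rfloor\ge2^{-n}p/k-1$.

After each change, the trajectory has the form $x_s+e^{A_{ref}t}z$ in local time, with $\|x_s\|,\|z\|\le C$. Since $kN<\dim\mathcal P$, there is $g=v^{\rm T}\Phi_d\in\mathcal P$ with $\|v\|=1$ such that each of the at most $k$ entire functions
$$f(t)=g(x_s+e^{A_{ref}t}z)$$
vanishes to order $N$ at zero. Before the first change, $g(x_{ref})=0$. For some $a,b>0$,
$$|f(t)|\le C^de^{ad|t|}\quad(t\in\mathbb C),\qquad|f(t)|\le C^de^{-bdt}\quad(t\ge0).\tag{20}$$
The second bound comes from the factor $x_1^{\lceil d/2\rceil}$.

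Apply the Schwarz lemma on the disc of radius $N/(ad)$. It gives $|f(t)|\le C^de^{-N}$ for $0\le t\le N/(e^2ad)$. For larger $t$, use the second bound in (20). Together they give
$$\sup_{t\ge0}|f|\le C^de^{-c_1N},\qquad\int_0^\infty f^2dt\le\sup_{t\ge0}|f|\int_0^\infty|f|\,dt\le C^de^{-c_1N}.$$
Now sum over the at most $k\le C^d$ segments. If $k\le cd^{n-1}$, then $p/k\ge d/(n!\,c)$. For small $c$, this ensures $N\ge1$ and absorbs the factors $C^d$. Both claims follow.

*Part 2.* We first construct a kernel, and then a reference that realizes it.

Let $\mathcal T_M$ be the Chebyshev polynomial of odd degree $M$. For $y_0\in[0;1]$, put
$$q_M(y;y_0)=\left(\frac{\mathcal T_M(y-y_0)}{M(y-y_0)}\right)^{2n}.$$
This polynomial in $y$ has degree $2n(M-1)$ and equals one at $y_0$. The sum of the absolute values of its coefficients is at most $C^M$. Since $|\mathcal T_M(y)|\le\min\{1,M|y|\}$ on $[-1;1]$,
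$$0\le q_M(y;y_0)\le\min\{1,(M|y-y_0|)^{-2n}\},\qquad y\in[0;1].\tag{21}$$

Fix an odd $M\le d$ and a constant $L\ge1$. Let $N\ge d$ be the least odd integer exceeding $C_1L^nd^n/M^{n-1}$, where $C_1\ge1$. Define
$$X(\ell)=d^{-1}(M\ell_1,\dots,M\ell_{n-1},N\ell^{\rm T}\lambda),\qquad\ell\in\mathbb Z^n .$$
If $\ell\ne0$ and $\|X(\ell)\|_\infty<L$, then $\|\ell\|\le CLd/M$. By (12),
$$N|\ell^{\rm T}\lambda|/d\ge cNM^{n-1}/(L^{n-1}d^n)\ge L$$
for $C_1$ large, which is a contradiction. So the lattice $X(\mathbb Z^n)$ is $L$-separated, and a packing bound gives
$$\sum_{\ell\ne0}\|X(\ell)\|_\infty^{-2n}\le CL^{-2n}.\tag{22}$$

In modal coordinates $\zeta$, write $g=v^{\rm T}\Phi_d=\sum_\ell g_\ell\zeta^\ell$ with $\|v\|=1$. Let $\ell^0$ maximize $|g_\ell|$, so that $|g_{\ell^0}|\ge C^{-d}$. Put $y_l(\ell)=e^{-\ell_l/d}$ for $l<n$, $y_n(\ell)=e^{\ell^{\rm T}\lambda/d}$, and
$$\Psi(\ell)=q_N\big(y_n(\ell);y_n(\ell^0)\big)\prod_{l<n}q_M\big(y_l(\ell);y_l(\ell^0)\big).$$
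The exponents defining the $y_l$ lie in a fixed bounded interval. Hence (21) gives $\Psi(\ell)\le C\|X(\ell-\ell^0)\|_\infty^{-2n}$. By (22), $L$ can be fixed so that $\sum_{\ell\ne\ell^0}\Psi(\ell)\le1/2$. Then
$$\Big|\sum_\ell g_\ell\Psi(\ell)\Big|\ge|g_{\ell^0}|/2.\tag{23}$$

Expand $\Psi$ in powers of the $y_l$. The sum in (23) becomes a combination, with total weight at most $C^N$, of values of $g$ along free motions ($r=0$). These motions start at
$$(e^{-j_1/d},\dots,e^{-j_{n-1}/d},1),\qquad0\le j_l\le2n(M-1),\tag{24}$$
and are sampled at the times $j_n/d$, $0\le j_n\le2n(N-1)$. The sum of squares of the samples is therefore at least $C^{-N}$.

Shifting all sample times by $\tau\in[0;1]$ replaces $g_\ell$ with $g_\ell e^{\ell^{\rm T}\lambda\tau}$, so the same bound holds for each $\tau$. Integrate over $\tau$ and note that there are at most $C^N$ samples. The integrals of $g^2$ along the motions (24), each of duration $1+2nN/d$, then sum to at least $C^{-N}$. These motions do not depend on $g$.

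It remains to realize them. The model sampled with unit period is controllable, because its poles are real and distinct. Scale $\zeta$ so that any two points of the cube $\|\zeta\|_\infty\le1$ can be joined by $n$ reference values with $|r|\le1$, each held for unit time. Free motions stay in this cube. Starting from the origin, each motion (24) thus costs at most $n+1$ changes.

If $k\ge n+1$, take the largest odd $M\le d$ with $(n+1)(2n(M-1)+1)^{n-1}\le k$. Since $k\le d^{n-1}$, we have $M^{n-1}\ge ck$.

If $k\le n$, take $M=1$. Scale $\zeta$ instead so that the equilibrium for $r=1$ is $(1,\dots,1)$, which controllability allows. One change from $1$ to $0$ then produces the only motion needed.

In both cases $N\le Cp/k$. ∎

### G. Proof of Proposition 2

Since $z$ is cyclic, the components of $e^{A_{ref}t}z$ span the functions $e^{\lambda_lt}$, and also $te^{\lambda_1t}$ if $\nu=n-1$. By Lemma 3, $x_{ref}$ lies in no hypersurface.

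The Gram determinant over $[0;1]$ is analytic in $(x(0),\tilde\Theta(0))$ and is nonzero at $(x_{ref}(0),0)$. Its zero set therefore has measure zero. By analyticity in $t$, FE over one interval implies FE over every interval.

For the counterexample, take $B=\Gamma=I_{2\times2}$, $r=0$, and
$$A_{ref}=\begin{bmatrix}-1&0\\0&-\sqrt2\end{bmatrix},\quad P=\begin{bmatrix}1&1\\1&\sqrt2\end{bmatrix},\quad Q=\begin{bmatrix}2&1+\sqrt2\\1+\sqrt2&4\end{bmatrix},\quad\Phi=\begin{bmatrix}1\\x_1\end{bmatrix}.$$
Both $P$ and $Q$ are positive definite. Substitution shows that
$$x_{ref}=\begin{bmatrix}e^{-t}\\e^{-\sqrt2t}\end{bmatrix},\qquad e_{ref}=\begin{bmatrix}-e^{-t}\\e^{-t}\end{bmatrix},\qquad\tilde\Theta=\begin{bmatrix}0&(\sqrt2-1)e^{-t}\\0&0\end{bmatrix}$$
solve (2) and (6). Here $x_1\equiv0$, so FE fails. ∎

### H. Proof of Theorem 4

Consider a window inside $[t_j;t_{j+1})$ on which $\Phi(x(t))\not\equiv0$. It has a subinterval where $r$ is constant and $\Phi(x(t))\ne0$. By Theorem 1, $\Phi$ is FE over the window. So is $\Phi_f$, since $v^{\rm T}\Phi_f\equiv0$ implies $v^{\rm T}\Phi\equiv0$. As $\Delta_f=\Theta^{\rm T}\Phi_f$, the reset (13) gives $\tilde\Theta=0$.

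On a window with $\Phi(x(t))\equiv0$, the estimate does not move. Hence $\tilde\Theta=0$ at $t_e$ and at the end of every later window before $t_{j+1}$. The resets do not increase $V$. By (7), $x$ and $\Phi(x)$ are therefore bounded on $[t_e;t_{j+1})$.

Let a window begin at $\tau\ge t_e$. Then $V(\tau)=e_{ref}^{\rm T}(\tau)Pe_{ref}(\tau)$, and (6), (7) give $\|\dot e_{ref}\|\le C\|e_{ref}(\tau)\|$ within the window. Thus $\|e_{ref}(t)\|\ge\|e_{ref}(\tau)\|/2$ for a time $\min\{T,1/(2C)\}$. By (7), $V$ loses a fixed fraction of its value over each full window. Since $V$ is nonincreasing and equivalent to $\|\xi\|^2$, (14) follows. ∎
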